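# Where Does One Model Fit Better? Minimax Rates for Interpretable Model Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Two models and a data distribution are each observed through $n$ samples. We ask how large the models' errors must be before one can exhibit, with controlled error probability, a region or a set of $J$ test locations where a specified model fits better than the other. For $s$-Hölder densities in $d$ dimensions, we determine the answer up to constant factors, for every $J$ and every overall deficit of that model. When the models tie overall, the optimal rate is $n^{-s(8s+d)/(4s+d)^2}$. This lies strictly between the classical testing and estimation rates, and a linear-time procedure attains it. Polynomially many locations are needed: any bounded number is as costly as estimating the densities. We also determine two faster rates at a tie, one for detecting that such a region exists, and one for locating it when the model densities are known.

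## 1 Introduction

Generative models of complex data are approximations, so a goodness-of-fit test will eventually reject each of them. Bounliphone et al. (2016) therefore proposed to test which of two models $P,Q$ is closer to the data distribution $R$. Such relative tests have since been extended to several candidates (Lim et al., 2019) and to latent variable models (Kanagawa et al., 2023).

An overall ranking hides the fact that each model may be superior in a different part of the domain. The Rel-UME and Rel-FSSD tests of Jitkrittum et al. (2018) address this by learning test locations, and then checking on held-out data that $Q$ fits better there. Their guarantees are asymptotic and conditional on the locations. They do not say how much data is needed to find and verify such locations, how many locations are needed, or how much access to the model densities helps. These questions matter most when $Q$ ties or loses overall, since the global ranking then says nothing about its strengths.

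The existing minimax theory concerns neighbouring problems. For $s$-smooth densities, an $L^2$ discrepancy can be detected at the rate $n^{-2s/(4s+d)}$ (Ingster, 1987; Arias-Castro et al., 2018), while estimation has the slower rate $n^{-s/(2s+d)}$. With two samples, a set that separates the distributions can be learned at essentially the cost of testing (Gerber et al., 2023). Gerber and Polyanskiy (2024) treat three samples when the data come from one of the models, or nearly so. Juditsky and Nemirovski (2002) test positivity of a regression function, and Reeve et al. (2023) select a region where it exceeds a threshold. Zhou et al. (2026) compare predictors locally, with conformal guarantees on future losses. To our knowledge, no minimax rate is known for showing where one misspecified density model beats another.

We determine this rate (Theorem 1). Its exponent arises from two spatial scales: one limits how well a region can be chosen, and a finer one limits how well the choice can be verified. We then show that establishing *whether* $Q$ is better somewhere is polynomially easier than showing *where* (Theorem 2). Interpretability thus has a statistical price in model comparison that it does not have in two-sample testing. Finally, we find the optimal rate at a tie when the model densities are available (Theorem 3).

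## 2 Measures of Local Relative Fit

Let $\Omega=[0,1]^d$, $s>0$, $s_0=\lceil s\rceil-1$ and $L>1$. Let $\mathcal F$ be the set of triples $(p,q,r)$ of probability densities on $\Omega$ whose derivatives of order at most $s_0$ are bounded by $L$, and whose derivatives of order $s_0$ are $(s-s_0)$-Hölder with constant $L$. We observe three independent i.i.d. samples of size $n$, one from each density. Procedures may be randomized. The norm $\|\cdot\|$ is the $L^2$ norm.

**The Local Advantage** The advantage of $Q$ over $P$ at a point is
$$w=(p-r)^2-(q-r)^2=ab,\qquad a=p-q,\quad b=p+q-2r .$$
With a normalized Gaussian kernel and interior locations $v_1,\dots,v_J$, the population Rel-UME statistic tends to $J^{-1}\sum_j w(v_j)$ as the bandwidth tends to zero. We study this limit because it does not depend on a kernel, and errors of opposite sign cannot cancel in it. Define
$$S(V)=\int_V w,\qquad S=S(\Omega),\qquad G=\int w_+,\qquad \rho^2=\|p-r\|^2+\|q-r\|^2=\tfrac12\big(\|a\|^2+\|b\|^2\big).$$
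Thus $S$ is the overall advantage of $Q$, $G$ is its gain where it wins, and $\rho$ is the total misfit.

**Locators and Tests** A *$J$-locator* either abstains or returns a finite nonnegative measure $\nu$ supported on at most $J$ points. For $J=\infty$, any finite nonnegative measure is allowed, such as Lebesgue measure on a region. A returned measure is *correct* if $\int w\,d\nu>0$, which is the form of claim that Rel-UME makes on rejection. A locator has *level* $\alpha$ if it returns an incorrect measure with probability at most $\alpha$ under every triple in $\mathcal F$. Its *power* is the probability of returning a correct one.

A *detection test* only tests the null hypothesis that the triple lies in $\mathcal F$ and $w\le0$ everywhere. Every locator gives such a test, by rejecting when it does not abstain.

**Critical Radii** Fix $\theta\in(0,1/4)$, and $\alpha,\beta>0$ with $2\alpha+\beta<1$. For $\Gamma\in[0,\infty]$, let
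$$\mathcal A(\varepsilon,\Gamma)=\{(p,q,r)\in\mathcal F:\ \rho\ge\varepsilon,\ \ G\ge\theta\rho^2,\ \ S\ge-\Gamma\}.$$
Here the gain of $Q$ is at least a fixed share of the squared misfit, and its overall deficit is at most $\Gamma$. Let $\varepsilon_{\rm loc}(\Gamma,J)$ be the infimum of the $\varepsilon$ for which some level-$\alpha$ $J$-locator has power at least $1-\beta$ throughout $\mathcal A(\varepsilon,\Gamma)$. Define $\varepsilon_{\rm det}(\Gamma)$ in the same way for level-$\alpha$ detection tests.

Constants, including those in $\lesssim$ and $\asymp$, depend only on $(s,d,L,\theta,\alpha,\beta)$, and $n$ is assumed larger than such a constant. All bounds are uniform in $\Gamma$ and $J$. We use four rates, listed in increasing order:
$$t_n=n^{-\frac{2s}{4s+d}},\qquad f_n=n^{-\frac{4s}{8s+3d}},\qquad \ell_n=n^{-\frac{s(8s+d)}{(4s+d)^2}},\qquad e_n=n^{-\frac{s}{2s+d}} .$$

## 3 Proposal: Optimal Locators and Tests

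**The Voting Locator** Partition $\Omega$ into small cells, and take two independent majority votes in each. The first compares the counts from $P$ and $Q$, and guesses the sign of $a$. The second compares the counts from $(P+Q)/2$ and $R$, and guesses the sign of $b$. Let $V$ be the union of the cells whose votes agree. We return $V$ if a held-out estimate of $S(V)$, computed on a much finer grid, is significantly positive. This takes $O(n)$ operations. For finite $J$, we draw weighted locations from $V$ by importance sampling. When the rate below is of order $e_n$, a plug-in rule replaces the votes.

**Theorem 1** (Optimal rate of localization). *For all $\Gamma\in[0,\infty]$ and $J\in\{1,2,\dots,\infty\}$,*
$$\varepsilon_{\rm loc}(\Gamma,J)\ \asymp\ \min\left\{e_n,\ \max\left\{\Big(\frac{\Gamma+t_n^2}{n}\Big)^{\frac{s}{4s+d}},\ \big(n\sqrt J\big)^{-\frac{s}{2s+d}}\right\}\right\}.\tag{1}$$
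*In particular, $\varepsilon_{\rm loc}(0,\infty)\asymp\ell_n$. The lower bound holds even if $p$ and $r$ are known. For $\Gamma=0$, it holds even if power is required only at exact ties, $S=0$.*

All proofs are in the supplementary material. To interpret (1), note that errors of size $\varepsilon$ can vary across cells of side $\varepsilon^{1/s}$. The squared signal-to-noise ratio in one such cell is
$$\tau(\varepsilon)=n\varepsilon^{2+d/s}.$$
When $\tau<1$, the votes predict the sign of $w$ with an edge of order $\tau$, so selection adds about $\tau\varepsilon^2$ to the advantage. Searching for exceptionally convincing cells does not help. The likelihood ratio of "$Q$ is exact in this cell" against "$Q$ has an error of unknown sign" is at most $\exp(C\tau)$ in all cells simultaneously.

The added advantage must cover the deficit $\Gamma$. It must also exceed $t_n^2$, the squared error that $Q$ can conceal at a finer scale. Solving $\tau\varepsilon^2=\Gamma+t_n^2$ gives the first term of the maximum, and explains the squared denominator in $\ell_n$. The second term says that an edge of $\tau$ becomes reliable only after averaging over $\tau^{-2}$ locations.

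**Detection Without Localization** If $|w|\le H^2$ and $w\le0$, then $\int w^2+H^2\int w\le0$. Our detection test looks for a violation of this inequality, after treating separately the points where $a$ or $b$ is large. It can reject without identifying any region.

**Theorem 2** (Rate of detection). *With $\Gamma'=\min\{\Gamma,e_n^2\}$,*
$$f_n+\frac{(\Gamma' e_n^2)^{1/4}}{\log n}\ \lesssim\ \varepsilon_{\rm det}(\Gamma)\ \lesssim\ f_n+(\Gamma' e_n^2)^{1/4}\sqrt{\log n}.$$
*In particular, $\varepsilon_{\rm det}(\Gamma)\asymp f_n$ for $0\le\Gamma\le t_n^2$.*

The dependence on $\Gamma$ parallels the interpolation regime of tolerant testing (Canonne et al., 2022; Kania et al., 2025).

**Known Model Densities** If $p$ and $q$ are known, including their normalizing constants, then $S(V)$ is linear in the unknown density $r$. The models can no longer conceal errors at a fine scale.

**Theorem 3** (Localization with known models). *If the locator may use $p$ and $q$, then*
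$$\varepsilon_{\rm loc}(0,\infty)\asymp\max\{t_n,\ e_n^{3/2}\}.$$
*The maximum equals $t_n$ exactly when $d\le4s$.*

This is polynomially smaller than $\ell_n$ for all $s$ and $d$. Jitkrittum et al. (2018) observed a related benefit of density information in their experiments with Rel-FSSD, which uses a different measure of fit.

## 4 Illustrations

**1. The Cost of Each Question** The table lists optimal rates and the corresponding sample sizes for Lipschitz densities in four dimensions. The first row is the classical benchmark (see Remark 1).

| Task, using samples only | Rate | Sample size for $s=1$, $d=4$ |
|---|---|---|
| Certify an overall winner ($S\ge\theta\rho^2$) | $t_n$ | $\varepsilon^{-4}$ |
| At a tie, detect that $Q$ is better somewhere | $f_n$ | $\varepsilon^{-5}$ |
| At a tie, exhibit a region | $\ell_n$ | $\varepsilon^{-16/3}$ |
| At a tie, exhibit a bounded number of locations | $e_n$ | $\varepsilon^{-6}$ |
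| Exhibit a region, with no bound on the deficit | $e_n$ | $\varepsilon^{-6}$ |

**2. The Number of Informative Features** At a tie, the rate $\ell_n$ is attainable if and only if $J\gtrsim n^{4sd/(4s+d)^2}$. However a fixed number of locations is optimized, a valid claim about the fit at those locations requires the estimation rate in the worst case.

**3. The Price of Interpretability** Put $x=\Gamma/e_n^2\le1$. Localization has rate $\ell_n+e_nx^{s/(4s+d)}$, and detection has rate $f_n+e_nx^{1/4}$ up to logarithms. The gap is polynomial whenever $x$ is polynomially small.

**4. Scope** These results are for fixed dimension and known smoothness, and the locators are tuned to $\Gamma$ and $J$. The rates concern alternatives with $G\ge\theta\rho^2$, although the level guarantees hold on all of $\mathcal F$. Theorem 2 leaves a logarithmic gap for large deficits.

# Supplementary

## A Estimators and Votes

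Write $x\ll y$ if $x/y$ is a negative power of $n$. Comparing exponents gives
$$\begin{gathered}t_n\ll f_n\ll\ell_n\ll e_n,\qquad n\ell_n^{d/s}\gg1,\qquad f_n\tau(f_n)\gg n^{-1/2},\\ e_n^{2+d/(2s)}\ll t_n^2,\qquad e_nt_n\ll f_n^2,\qquad f_nn^{-1/2}\ll t_n^2 .\end{gathered}\tag{2}$$
Put $\kappa=\min\{\alpha,\beta\}/10$. Call an event *likely* if it has probability at least $1-\kappa$ under every triple in $\mathcal F$. Each upper bound below intersects fewer than ten likely events. Unnumbered constants $c,C$ may change from line to line, and $x\vee y=\max\{x,y\}$.

**Projection Estimators** Split the samples into a fixed number of folds of size $\asymp n$. Every statistic uses fresh folds. A fold gives empirical signed measures $\hat a=\hat P-\hat Q$ and $\hat b=\hat P+\hat Q-2\hat R$, and subscripts indicate different folds. If $D_1,\dots,D_j$ are centred versions of such measures from different folds, then for bounded $g$,
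$$\mathbb E\big[(D_1\otimes\dots\otimes D_j)(g)^2\big]\le(C/n)^j\,\|g\|_{L^2(\Omega^j)}^2 .\tag{3}$$
For $j=1$ this follows from the bound on the densities, and the general case follows by conditioning.

The *grid of precision $u$* is the partition into dyadic cubes of the largest side $h$ with $h^s\le u$. It has $K\asymp u^{-d/s}$ cubes. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree at most $s_0$. Its kernel satisfies $|\Pi(x,y)|\le CK$, and vanishes unless $x$ and $y$ share a cube. Taylor's theorem and (3) give
$$\|\Pi a-a\|_\infty\le Cu,\qquad \mathbb E(\Pi\hat a(x)-a(x))^2\le C(K/n+u^2),\tag{4}$$
and likewise for $b$. The next lemma is a standard quadratic-functional bound (Bickel and Ritov, 1988; Robins et al., 2008).

**Lemma 1.** *For each measurable $V$, there is an estimator $\hat S(V)$ for which $|\hat S(V)-S(V)|\le C(t_n^2+\rho/\sqrt n)$ is likely. There is also a statistic $\bar\rho$ for which $\rho\le\bar\rho\le C(\rho+t_n)$ is likely.*

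*Proof.* Use precision $t_n$, so that $K/n^2\asymp t_n^4$. Let $g$ be the kernel of the operator $1_V\Pi+\Pi1_V-\Pi1_V\Pi$, and put $\hat S(V)=(\hat a_1\otimes\hat b_2)(g)$. Its mean is
$$S(V)-\int_V(a-\Pi a)(b-\Pi b)=S(V)+O(t_n^2).$$
The operator has norm at most $3$ and squared Hilbert–Schmidt norm at most $CK$. By (3), the variance is at most $C(\rho^2/n+K/n^2)$. Chebyshev's inequality gives the first claim.

The same argument for $\|a\|^2$ and $\|b\|^2$ gives an estimator $Z$ of $\rho^2$ with likely error at most $C(t_n^2+\rho/\sqrt n)\le\rho^2/2+C't_n^2$. Take $\bar\rho^2=2Z_++2C't_n^2$. ∎

If $V$ is a union of coarser dyadic cubes, then $\hat S(V)=\int_V\Pi\hat a_1\,\Pi\hat b_2$. Only occupied cubes contribute, so hashing gives $O(n)$ operations.

**Votes** Cellwise count comparisons with random tie-breaking were used to build separating sets by Gerber et al. (2023). We need two-sided control of their means.

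**Lemma 2.** *Let $N,N'$ be independent Poisson variables with means $\lambda,\lambda'>0$. Let $\xi$ be the sign of $N-N'$, with ties broken by a fair coin. Then*
$$\mathbb E\xi=\gamma\,\frac{\lambda-\lambda'}{|\lambda-\lambda'|\vee\sqrt{\lambda+\lambda'}\vee1},$$
*where $\gamma$ lies between two positive absolute constants.*

*Proof.* Put $\Lambda=\lambda+\lambda'$, and assume by symmetry that $\mu=(\lambda-\lambda')/\Lambda\ge0$. Given $N+N'=m$, the variable $\xi$ is the majority of $m$ independent signs of mean $\mu$. For $m\in\{2j+1,2j+2\}$, its mean is
$$(2j+1)\binom{2j}{j}4^{-j}\int_0^\mu(1-z^2)^j\,dz\asymp\min\{1,\mu\sqrt m\},$$
and for $m=0$ it is zero. Now average over $m$. For the upper bound, use $\mathbb E\sqrt m\le\min\{\sqrt\Lambda,\Lambda\}$. For the lower bound, use $\mathbb P(m\ge\Lambda/2)\ge1/8$ if $\Lambda\ge1$, and $\mathbb P(m\ge1)\ge\Lambda/2$ otherwise. ∎

Call the cubes of the grid of precision $u$ *blocks*. Divide each block into $M^d$ equal *cells*, where $M$ is a constant power of two fixed in Lemma 3. Let $k$ be the number of cells, let $a_I,b_I$ be the averages of $a,b$ over a cell $I$, and put
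$$\sigma=\sqrt{k/n}\vee(k/n).$$

Using subsamples of Poisson size and added uniform points, form four independent Poisson processes with intensities
$$n'(p+1),\qquad n'(q+1),\qquad n'\big(\tfrac{p+q}2+1\big),\qquad n'(r+1),$$
where $n'$ is a small constant multiple of $n$. The folds suffice except with probability $\exp(-cn)$, which we absorb into $\kappa$. In each cell, let $\xi_I$ be the vote between the first two processes, and $\zeta_I$ the vote between the last two. All votes are independent. By Lemma 2, with $\sigma_1=\sigma$,
$$\mathbb E\xi_I=\frac{\gamma_I\,a_I}{|a_I|\vee\sigma_1},\qquad \mathbb E\zeta_I=\frac{\gamma_I'\,b_I}{|b_I|\vee\sigma},\qquad c\le\gamma_I,\gamma'_I\le C.\tag{5}$$
Let $V$ be the union of the cells with $\xi_I=\zeta_I$, and define
$$\Delta=S(V)-S(V^c)=\sum_I\xi_I\zeta_I\,S(I),\qquad m=\int\frac{w^2}{(|a|\vee\sigma_1)(|b|\vee\sigma)}.$$
By the Cauchy–Schwarz inequality,
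$$G^2\le2m(\sigma_1+\rho)(\sigma+\rho).\tag{6}$$

**Lemma 3** (Gain from voting). *There is a constant $M$ such that, for independent signs satisfying (5) with any $0<\sigma_1\le\sigma$, it is likely that*
$$\Delta\ge cm-C\,\frac{u^2(\rho^2+u^2)}{\sigma_1\sigma}-C\,\frac{\rho+u}{\sqrt n}.$$

*Proof.* Until the last step, constants do not depend on $M$. Let $F_1(x)=x^2/(x\vee\sigma_1)$ and $F_2(x)=x^2/(x\vee\sigma)$. These functions increase on $[0,\infty)$, and satisfy $F_i(zx)\ge z^2F_i(x)$ for $z\in[0,1]$. For a block $B$, put
$$A=\sup_B|a|,\qquad A'=\sup_B|b|,\qquad m_B=|B|F_1(A)F_2(A').$$
Then $m^*:=\sum_Bm_B\ge m$. On each block, $a$ and $b$ are within $Cu$ of polynomials of degree at most $s_0$. Equivalence of norms on such polynomials gives
$$\sum_B|B|(A^2+A'^2)\le C(\rho^2+u^2).\tag{7}$$
Let $\Delta_B$ be the contribution of $B$ to $\Delta$.

*Blocks with $\min\{A,A'\}<Mu$.* By (5), $|\mathbb E\Delta_B|\le Cm_B$. Moreover,
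$$m_B\le|B|\,M^2u^2(A^2+A'^2)/(\sigma_1\sigma).$$

*The other blocks.* Rescale $B$ to the unit cube. For large $M$, the functions $a/A$ and $b/A'$ are within $C/M$ of polynomials $\pi_1,\pi_2$ with supremum norms in $[1/2,2]$. These polynomials have bounded gradients. Hence $|a-a_I|\le CA/M$ and $|b-b_I|\le CA'/M$ on each cell, and
$$\big|S(I)-|I|a_Ib_I\big|\le C|I|AA'/M^2.$$
By (5) and the scaling property of the $F_i$,
$$\mathbb E\Delta_B\ge c\sum_{I\subset B}|I|F_1(|a_I|)F_2(|b_I|)-\frac{Cm_B}{M^2}\ge m_B\Big(c\int\pi_1^2\pi_2^2-\frac CM\Big).$$
A product of nonzero polynomials is nonzero, so compactness bounds the integral below by a positive constant. Thus $\mathbb E\Delta_B\ge c_0m_B$ for all large $M$.

Summing over both kinds of blocks and using (7),
$$\mathbb E\Delta\ge c_0m^*-CM^2u^2(\rho^2+u^2)/(\sigma_1\sigma).$$

*Variance.* By independence,
$$\operatorname{Var}\Delta\le\sum_IS(I)^2\le k^{-1}\sum_B|B|A^2A'^2.$$
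A block with $A\ge\sigma_1$ and $A'\ge\sigma$ contributes $M^{-d}m_B^2$ to the right side. Every other block has $\min\{A,A'\}\le\min\{\sigma,4L\}\le C\sqrt{k/n}$. Hence, by (7),
$$\operatorname{Var}\Delta\le M^{-d}(m^*)^2+C(\rho^2+u^2)/n.$$
Fix $M$ large enough for the preceding steps and for $\kappa^{-1/2}M^{-d/2}\le c_0/2$. Chebyshev's inequality completes the proof. ∎

## B Proofs

### B.1 Proof of Theorem 1: Upper Bound

Let $\varepsilon$ be the right side of (1), let $\tau=\tau(\varepsilon)$, and let $C_*>1$ be a large constant chosen below.

**Case 1: $\tau\le C_*^{-2}$.** Then $\ell_n\le\varepsilon<e_n$. By (1) and (2),
$$\tau\varepsilon^2\ge\Gamma+t_n^2,\qquad J\tau^2\ge1,\qquad\tau\varepsilon\ge n^{-1/2}.\tag{8}$$
Vote with $u=\varepsilon$. By (2), $k=o(n)$, so $\sigma^2=k/n\asymp\varepsilon^2/\tau$. By (8), the error terms for $\hat S$ in Lemma 1 and for $\Delta$ in Lemma 3 are all at most $C\tau(\rho^2+\varepsilon^2)$.

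Put $E=C_1\tau(\bar\rho^2+\varepsilon^2)$, with $C_1\ge1$ large. On an intersection of likely events, the bounds on $\bar\rho$ hold and
$$\Delta\ge c_1m-E,\qquad|\hat S(V)-S(V)|\le E,\qquad|\hat S(V^c)-S(V^c)|\le E.\tag{9}$$
We work on this intersection.

*Regions.* For $J=\infty$, return Lebesgue measure on $V$ if $\hat S(V)\ge2E$. In that case $S(V)\ge\hat S(V)/2>0$, which proves the level guarantee.

On $\mathcal A(C_*\varepsilon,\Gamma)$, we have $E\le C\tau\rho^2$. The case assumption and (6) give
$$\frac{\rho^2}{\sigma^2+\rho^2}\ge cC_*^2\tau,\qquad m\ge\frac{c\rho^4}{\sigma^2+\rho^2}\ge cC_*^2\tau\rho^2.\tag{10}$$
For large $C_*$, it follows that $\Delta\ge c_1m/2\ge8E$. Since $2S(V)=S+\Delta$ and $S\ge-\Gamma\ge-E$,
$$\hat S(V)\ge\Delta/2-3E/2\ge\Delta/4\ge2E.$$
So the region is returned.

*Finitely many locations.* With a fresh fold and the block projection $\Pi$, put $g=\sigma^2+(\Pi\hat a)^2+(\Pi\hat b)^2$. Draw $v_1,\dots,v_J$ independently from the density $g/\int g$, and let
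$$\nu=\frac{\int g}{J}\sum_{j=1}^J\frac{1_V(v_j)}{g(v_j)}\,\delta_{v_j}.$$
Given $V$ and $g$, the variable $\int w\,d\nu$ has mean $S(V)$ and variance at most $J^{-1}(\int g)(\int w^2/g)$.

Let $Z=(\Pi\hat a-a)^2+(\Pi\hat b-b)^2$. By (4), $\mathbb EZ(x)\le C\sigma^2$. Also,
$$(|a|\vee\sigma)(|b|\vee\sigma)\le\sigma^2+a^2+b^2\le2g\,(1+Z/\sigma^2).$$
Hence $\mathbb E\int w^2/g\le Cm$. We also have $\mathbb E\int g\le C(\sigma^2+\rho^2)$. By Markov's and Chebyshev's inequalities, on three further likely events,
$$\Big(\int w\,d\nu-S(V)\Big)^2\le C_2(\sigma^2+\rho^2)\,m/J.$$

By (9), the statistic $\bar m=(\hat S(V)-\hat S(V^c)+3E)/c_1$ is at least $m$. Return $\nu$ if
$$\hat S(V)\ge2E\qquad\text{and}\qquad\hat S(V)^2>4C_2(\sigma^2+\bar\rho^2)\,\bar m/J.$$
Then $|\int w\,d\nu-S(V)|<\hat S(V)/2\le S(V)$, so $\nu$ is correct.

On $\mathcal A(C_*\varepsilon,\Gamma)$, the first condition holds as before, with $\hat S(V)\ge\Delta/4$ and $\bar m\le C\Delta$. The second therefore holds once $J\Delta/(\sigma^2+\rho^2)$ exceeds a constant. By (8) and (10), this ratio is at least $cJC_*^4\tau^2\ge cC_*^4$. This suffices for large $C_*$, which we now fix.

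**Case 2: $\tau>C_*^{-2}$.** Now $\varepsilon\asymp e_n$, and one location is enough. Use precision $e_n$, and put $\hat w=\Pi\hat a\,\Pi\hat b$. By (4), Markov's inequality and Lemma 1, on two likely events,
$$\int|\hat w-w|\le E:=Ce_n(\bar\rho+e_n).$$
If $\int\hat w_+\ge E/\kappa$, return a point drawn from the density proportional to $\hat w_+$. Where $w\le0$ we have $\hat w_+\le|\hat w-w|$, so the point is incorrect with conditional probability at most $\kappa$.

Under the alternative, $\int\hat w_+\ge\theta\rho^2-E$. This exceeds $E/\kappa$ when $\rho$ is at least a large constant times $e_n$. ∎

### B.2 Proof of Theorem 1: Lower Bound

**A Two-Scale Family** Fix a smooth $\psi$, compactly supported in the open unit cube, with $\int\psi=0$ and $\int\psi^2=1$. Let $\psi_I$ be its translated and dilated copy on a cube $I$, so that $\int\psi_I^2=|I|$.

Partition the left half of $\Omega$ into $k$ dyadic cubes $I$ of side $h$, where $h^s\le e_n$. Partition the right half into the cubes $I'$ of the grid of precision $t_n$. Let the $y_I$ be i.i.d. from a symmetric law $\pi$ on $[-Y,Y]$, with $Y\ge1$, and let the $\omega_{I'}$ be independent fair signs. For $\lambda\in[0,\sqrt2]$, set
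$$r=1,\qquad p=1+\delta\sum_I\psi_I+\delta'\sum_{I'}\psi_{I'},\qquad q=1+\delta\sum_Iy_I\psi_I+\lambda\delta'\sum_{I'}\omega_{I'}\psi_{I'},$$
where $\delta'=c't_n$. The triple belongs to $\mathcal F$ when $c'$ and $\delta Y/h^s$ are below a small constant.

On $I$ we have $w=\delta^2(1-y_I^2)\psi_I^2$, and
$$S=S_1+D(1-\lambda^2),\qquad S_1=\frac{\delta^2}{2k}\sum_I(1-y_I^2),\qquad D=\frac{\delta'^2}2.$$
We use two priors:

- Under $\mathbb P_0^\pi$, take $\lambda=1$, so that $w=0$ on the right half.
- Under $\mathbb P_1^\pi$, take $\lambda^2-1$ to be $S_1/D$ clipped to $[-1,1]$, so that the right half cancels as much of $S_1$ as it can.

Only the sample from $q$ is informative. Replace it by a Poisson process of intensity $2nq$, which supplies $n$ observations with probability $1-o(1)$. Relative to the constant intensity $2n$, the likelihood on $I$ is
$$L_y=\prod_{v}\big(1+\delta y\psi_I(v)\big),$$
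where the product runs over the $N_I$ observed points in $I$. Under this reference law, the Poisson product formula gives, for $x\ge0$,
$$\mathbb E\big[(1+x)^{N_I}L_yL_{y'}\big]=\exp\big(2nh^dx+2(1+x)\tau_0yy'\big),\qquad\tau_0=n\delta^2h^d.\tag{11}$$
The arithmetic–geometric mean inequality gives
$$\tfrac12(L_y+L_{-y})\ge\prod_v\big(1-\delta^2y^2\psi_I(v)^2\big)^{1/2}\ge(1+C\delta^2Y^2)^{-N_I}.\tag{12}$$

**Lemma 4.** *Let $\kappa'=(1-2\alpha-\beta)/4$. For a small constant $c'$, the laws of the data under $\mathbb P_0^\pi$ and $\mathbb P_1^\pi$ are within total variation $\kappa'$. Suppose also that $\delta/t_n\to\infty$, that $\mathbb Ey^2=1+\eta$ with $\eta\ge0$, and that*
$$\operatorname{Var}(y^2)\le C\log n,\qquad\frac{\pi(\{0\})}{2+\eta}\ge\frac{\theta+1/4}2,\qquad\eta\delta^2\le\Gamma+D.$$
*Then, with $\mathbb P_1^\pi$-probability $1-o(1)$, the triple lies in $\mathcal A(\delta/2,\Gamma)$, and has $S=0$ if $\Gamma=0$.*

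*Proof.* The first claim is Ingster's calculation. Condition on $y$, and let $h'$ be the side of the right cubes. By the analogue of (11), the right-half process has $\chi^2$-divergence
$$\cosh(2n\lambda^2\delta'^2h'^d)^{1/(2h'^d)}-1\le\exp(Cn^2\delta'^4h'^d)-1\le\exp(Cc'^4)-1\tag{13}$$
from the reference process, for every admissible $\lambda$. The left-half process has the same conditional law under both priors. The triangle inequality proves the claim, and we fix $c'$ accordingly.

Next, $S_1$ has mean $-\eta\delta^2/2$. Its standard deviation is at most $Ce_n^{2+d/(2s)}\sqrt{\log n}$, which is $o(D)$ by (2). Thus $-\Gamma-D\le S_1\le D$ with probability $1-o(1)$. This gives $S\ge-\Gamma$, and $S=0$ if $\Gamma=0$.

Finally, Chebyshev's inequality gives
$$G\ge\tfrac12\delta^2\big(\pi(\{0\})-o_P(1)\big),\qquad\rho^2=\tfrac12\delta^2\big(2+\eta+o_P(1)\big).$$
These imply $G\ge\theta\rho^2$ and $\rho\ge\delta/2$ with probability $1-o(1)$. ∎

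**The Posterior of a Cell** Take $\varepsilon\in[\ell_n,e_n]$, use the grid of precision $\varepsilon$ on the left, and put $\delta=c_*\varepsilon$ for a small constant $c_*$. Then $\tau_0\asymp c_*^2\tau(\varepsilon)$. Let $\pi$ give mass $(1-\eta)/2$ to $0$, and mass $(1+\eta)/4$ to each of $\pm\sqrt2$. The variable $\chi_I=1-y_I^2$ is then a sign.

Each $N_I$ is Poisson with mean $2nh^d$, which is polynomially large by (2). So, with probability $1-o(1)$, all $N_I\le4nh^d$. On this event, by (12) and $L_0=1$, the posterior odds of $\chi_I=1$ under $\mathbb P_0^\pi$ are at most
$$\frac{1-\eta}{1+\eta}\exp(C_0\tau_0)\le\exp(C_0\tau_0-2\eta).\tag{14}$$
Given the data and the locator's randomness, the $\chi_I$ are independent, and
$$\int w\,d\nu=\sum_Ic_I\chi_I,\qquad c_I=\delta^2\int\psi_I^2\,d\nu\ge0,$$
with the $c_I$ fixed. We make two choices of $(\varepsilon,\eta)$.

*The deficit term.* Take $\varepsilon=\min\{e_n,((\Gamma+t_n^2)/n)^{s/(4s+d)}\}$ and $\eta=C_0\tau_0$. Then $\eta\le Cc_*^2$ and $\eta\delta^2\le Cc_*^4(\Gamma+t_n^2)$, so Lemma 4 applies for small $c_*$. By (14), each $\chi_I$ is stochastically dominated by a fair sign. Any returned measure is therefore incorrect with posterior probability at least $1/2$.

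*The location term.* Take $\varepsilon=(n\sqrt J)^{-s/(2s+d)}$ and $\eta=0$. We may assume $\varepsilon\ge\ell_n$, since otherwise the deficit term is larger. Lemma 4 again applies. At most $J$ of the $c_I$ are nonzero. By (14), the corresponding signs are dominated by independent signs of mean $C_0\tau_0$. By Pinsker's inequality, the joint law of the latter is within total variation $C_0\tau_0\sqrt J\le Cc_*^2$ of that of fair signs. A returned measure is therefore incorrect with posterior probability at least $1/2-Cc_*^2$.

In both cases, a level-$\alpha$ locator satisfies
$$(1/2-Cc_*^2)\,\mathbb P_0^\pi(\text{return})\le\alpha+o(1).$$
For small $c_*$, this gives $\mathbb P_0^\pi(\text{return})\le2\alpha+\kappa'$. By Lemma 4,
$$\mathbb P_1^\pi(\text{return})\le2\alpha+2\kappa'=1-\beta-2\kappa'.$$
Since $\mathbb P_1^\pi$ concentrates on $\mathcal A(c_*\varepsilon/2,\Gamma)$, the locator cannot have power $1-\beta$ there. The larger of the two values of $\varepsilon$ is the right side of (1). ∎

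*Remark 1.* If $S\ge\theta\rho^2$, Lemma 1 certifies the whole cube once $\rho\ge Ct_n$. This is optimal by (13): take $\delta=0$, and compare $\lambda=0$ with $\lambda=1$.

### B.3 Proof of Theorem 2

**Upper Bound** For $\Gamma\ge e_n^2$, use Theorem 1. Otherwise, let $\tilde a,\tilde b$ be projection estimators of precision $e_n$. By Bernstein's inequality for their coefficients, a union bound and (4), it is likely that both have uniform error at most $z=Ce_n\sqrt{\log n}$. Condition on such estimators, and put
$$H=e_n\log n,\qquad U=\{|\tilde a|\le H,\ |\tilde b|\le H\}.$$
Then $|a|,|b|\le2H$ on $U$. By Lemma 1, on further likely events, $\hat S(U)$ and $\hat S(U^c)$ have error at most $E=C(t_n^2+\bar\rho/\sqrt n)$.

Let $\Pi$ have precision $f_n$, with $K$ cubes, and define
$$T=\int_U\Pi\hat a_1\,\Pi\hat a_2\,\Pi\hat b_3\,\Pi\hat b_4,\qquad W=\int_Uw^2.$$
We have $\mathbb ET=\int_U(\Pi a\,\Pi b)^2$, and $\|\Pi a\,\Pi b-w\|\le Cf_n(\rho+f_n)$ by (4).

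The difference $T-\mathbb ET$ is a sum of fifteen terms of the form appearing in (3). A term with $j$ centred factors has a kernel bounded by $CK^{j-1}H^{4-j}$ and supported on a set of measure $K^{1-j}$. Its second moment is therefore at most $CK^{-1}(K/n)^jH^{2(4-j)}$. Since $H^2\le K/n$ by (2),
$$\operatorname{Var}T\le CK^3/n^4\asymp f_n^8.$$
Thus, on one more likely event,
$$W/2-E'\le T\le2W+E',\qquad E'=Cf_n^2(\bar\rho^2+f_n^2).$$

Reject if any of the following holds:

1. At some point, $\tilde a$ and $\tilde b$ have the same sign and both exceed $z$ in absolute value.
2. $\hat S(U^c)>E$.
3. $T>E'+8H^2(E-\hat S(U))$.

If $w\le0$, the first two conditions fail on the events above. So does the third, because
$$W\le-4H^2S(U)\le4H^2(E-\hat S(U)).$$

Now take a triple in $\mathcal A(\varepsilon,\Gamma)$ with $\varepsilon\ge f_n$, and suppose that the first two conditions fail. Then $S(U)\ge-\Gamma-2E$, so $E-\hat S(U)\le\Gamma+4E$.

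At a point of $U^c$ with $w>0$, the larger of $|a|,|b|$ is at least $H/2$, and the smaller is at most $2z$. Hence $w\le(4z/H)(a^2+b^2)$ there. Since $z/H\to0$, we get $\int_Uw_+\ge\theta\rho^2/2$, and so $W\ge\theta^2\rho^4/4$. The third condition therefore holds when
$$\rho^4\ge C\big(f_n^2\rho^2+H^2\Gamma+H^2t_n^2+H^2\rho/\sqrt n\big).$$
By (2), $H^2t_n^2\le f_n^4$ and $H^2/\sqrt n\le f_n^3$. So $\rho\ge C(f_n+(H^2\Gamma)^{1/4})$ suffices.

**Lower Bound** We combine the family of Section B.2 with moment matching, in the manner of Lepski et al. (1999). Let $\pi_0,\pi_1$ be symmetric laws on $[-Y,Y]$ whose moments of order less than $j_0$ agree, and suppose that $4\tau_0Y^2\le1$.

Let $\bar L_i=\int L_y\,\pi_i(dy)$. Bound $\bar L_0$ below by (12), apply (11) with $x=C\delta^2Y^2\le1$, and expand the exponential in $yy'$. The $\chi^2$-divergence between the two mixtures on one cube satisfies
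$$\mathbb E\frac{(\bar L_1-\bar L_0)^2}{\bar L_0}\le C\sum_{j\ge j_0}\frac{(4\tau_0)^j}{j!}\Big(\int y^j\,d(\pi_1-\pi_0)\Big)^2\le C(4\tau_0Y^2)^{j_0}.$$
If $\pi_0$ is supported on $\{|y|\ge1\}$, then $\mathbb P_0^{\pi_0}$ is supported on the null hypothesis. If $k(4\tau_0Y^2)^{j_0}$ is small enough, the data laws under $\mathbb P_0^{\pi_0}$ and $\mathbb P_0^{\pi_1}$ are within total variation $\kappa'$. A level-$\alpha$ test then rejects with $\mathbb P_1^{\pi_1}$-probability at most $\alpha+2\kappa'$. Provided that $\pi_1$ satisfies Lemma 4, we conclude that $\varepsilon_{\rm det}(\Gamma)\ge\delta/2$.

*The term $f_n$.* Let $\pi_0$ be uniform on $\pm1$. Let $\pi_1$ give mass $1/2$ to $0$, and mass $1/4$ to each of $\pm\sqrt2$. Then $j_0=4$ and $\eta=0$. With precision $f_n$ and $\delta=c_*f_n$, we have $k\tau_0^4\asymp c_*^8$, which is small as required.

*The term involving $\Gamma'$.* We may assume that this term exceeds $f_n$. Put $N=\lceil\log n\rceil$ and $v=v_0\sqrt{\Gamma'}/e_n$, where $v_0$ is a small constant. Take the nodes $-1,0,1$ and $z_j=j^2/v$ for $1\le j\le N$. Define a signed measure on the nodes by
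$$\mu(\{z\})=\prod_{j=1}^N(-z_j)\Big/\prod_{z'\ne z}(z-z'),$$
where $z'$ runs over the other nodes. This is a multiple of a divided difference, so it annihilates polynomials of degree at most $N+1$. Direct calculation gives
$$\mu(\{0\})=-1,\qquad\mu(\{\pm1\})=\frac12\prod_j(1\mp1/z_j)^{-1}=\frac12+O(v),$$
$$|\mu(\{z_j\})|=\frac{2\,(N!)^2}{(z_j^2-1)\,(N-j)!\,(N+j)!}\le\frac2{z_j^2-1}.$$

The negative and positive parts of $\mu$ both have mass $1+O(v^2)$. Normalize them, and use them as the laws of $y^2-1$ under $\pi_0$ and $\pi_1$, respectively. Then $|y|\ge1$ under $\pi_0$, and $\pi_1(\{0\})=1/2+O(v)$. We may take $j_0=2N$ and $Y=2N/\sqrt v$. The first two moments of $y^2-1$ can be computed under $\pi_0$, which gives $0\le\eta\le Cv$ and $\operatorname{Var}(y^2)\le CN$.

Use precision $e_n$ and $\delta=c_*e_n/Y$. For small $v_0$ and $c_*$, we have $\eta\delta^2\le\Gamma$, and Lemma 4 applies. Also $4\tau_0Y^2\le\exp(-1)$ and $k\le n$, so $k(4\tau_0Y^2)^{2N}\to0$. Finally, $\delta\asymp(\Gamma'e_n^2)^{1/4}/\log n$. ∎

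### B.4 Proof of Theorem 3

**Upper Bound** Put $\varepsilon=\max\{t_n,e_n^{3/2}\}$, and vote with $u=\varepsilon$. Since $k\asymp\varepsilon^{-d/s}$, we have $\sigma\le C\sqrt n\,\varepsilon^2$ and $\varepsilon/\sigma\to0$. As $a$ is known, we can simulate the $\xi_I$ to satisfy (5) with $\sigma_1=\varepsilon$.

The statistic $\hat b(a1_V)$ is unbiased for $S(V)$, with likely error at most $E=C\|a\|/\sqrt n$ by (3). Return $V$ when it exceeds $E$. This locator has level $\alpha$.

On $\mathcal A(C_*\varepsilon,0)$, inequality (6) gives $m\ge cC_*\rho^2\varepsilon/\sigma$. Both error terms in Lemma 3, and also $E$, are at most $C\rho^2\varepsilon/\sigma$. For large $C_*$, it follows that $S(V)\ge\Delta/2>2E$, so $V$ is returned.

**Lower Bound $t_n$** Pair up the cubes of the grid of precision $t_n$, and let $p,q=1\pm\delta'\sum_I\psi_I$. If $r=1$, then $w=0$, and every returned measure is incorrect. Compare this with $r=1+\delta'\sum_I\omega_I\psi_I$, where the fair signs $\omega_I$ are opposite within pairs and independent across pairs. Then $S=0$, $G=\rho^2/2$ and $\rho=2\delta'$. The calculation (13), applied to pairs, puts the two data laws within total variation $\kappa'$ when $\delta'$ is a small multiple of $t_n$.

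**Lower Bound $e_n^{3/2}$** We may assume $d>4s$. Use the grid of precision $e_n^{3/2}$, with side $h$, so that $nh^d\le1$. Put $\delta=c_*e_n^{3/2}$.

Fix a smooth function $g(x_1)$ that is bounded by $1$, odd about $x_1=1/2$, equal to $1$ for $x_1\le15/32$, and zero near $x_1=1/2$. Fix a smooth bump $0\le\phi\le1$, compactly supported in the open unit cube, with $\int\phi\ge0.99$. Place a copy $\phi_I$ on each cube in $\{x_1\le7/16\}$. Let the $\chi_I$ be independent signs of mean $-\eta$, where $\eta=2n\delta h^d=o(1)$. Define
$$p,q=1\pm\delta g,\qquad r=1-\delta\sum_I\chi_I\phi_I+\delta Z\phi_0,\qquad Z=\sum_I\chi_I\int\phi_I,$$
where $\phi_0$ is a fixed smooth probability density. These triples lie in $\mathcal F$ for small $c_*$. The two priors differ only in $\phi_0$:

- Under $\mathbb P_0$, it is supported where $g=0$. Then $w=4\delta^2\sum_I\chi_I\phi_I$.
- Under $\mathbb P_1$, it is supported in $\{7/16<x_1<15/32\}$. Then $a$ is constant on the support of $b$, so $S=0$. With probability $1-o(1)$, we also have $\delta^2\le\rho^2\le2.9\delta^2$ and $G\ge0.85\delta^2>\theta\rho^2$.

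Poissonize the sample from $r$ with intensity $2nr$. Under either prior, delete the term $\delta Z\phi_0$ from the intensity. By the Hellinger bound for Poisson processes, this changes the joint law of the signs and the data by total variation at most
$$C\sqrt n\,\delta\,\mathbb E|Z|\le C\sqrt n\,\delta\,(\eta+h^{d/2})\le Cc_*^2+o(1).$$
After the deletion, the two joint laws coincide, and the signs are independent given the data. Whatever the data, the likelihood ratio of $\chi_I=1$ against $\chi_I=-1$ is at most $\exp(4n\delta h^d)=\exp(2\eta)$. The posterior odds are therefore at most one.

As in Section B.2, any returned $\nu$ satisfies $\sum_I\chi_I\int\phi_I\,d\nu\le0$ with posterior probability at least $1/2$. Under $\mathbb P_0$, this event is an incorrect return. A level-$\alpha$ locator thus has
$$\mathbb P_1(\text{return})\le2\alpha+Cc_*^2+o(1)\le1-\beta-\kappa'$$
for small $c_*$. It cannot have power $1-\beta$ on $\mathcal A(\delta,0)$. ∎
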